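\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,enumitem,fullpage}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}[corollary]{Definition}
\newtheorem{example}[corollary]{Example}
\newtheorem{lemma}[corollary]{Lemma}
\newtheorem{proposition}[corollary]{Proposition}
\newtheorem{theorem}[corollary]{Theorem}

\newcommand{\qed}{\rule{.07in}{.1in}}
\newenvironment{proof}{\vspace{1ex}\noindent\textbf{Proof}\hspace{0.5em}}{\hfill\qed\vspace{1ex}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\zero}{\mathbf{0}}

\title{Binary Parity-Check Matrices on Which Min-Sum Decoding Is Optimal under Every Fair Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a cycle-free Tanner graph, min-sum decoding finds the maximum-likelihood codeword whenever it is unique, under every schedule that keeps updating all messages. We determine all binary parity-check matrices, with rows of weight at least two, that share this property. Each component of the Tanner graph is either a tree, or the incidence graph of a multigraph without two vertex-disjoint cycles with trees attached at bit nodes. We also show that min-sum decoding succeeds under every such schedule whenever linear programming decoding does if and only if no bit node has degree three or more in the 2-core. The latter condition is equivalent to concavity of the Bethe entropy in the bit marginals. Both classifications are unchanged if the schedule is flooding and the initial messages are arbitrary.
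\end{abstract}

\section{Introduction}

The basic guarantee for iterative decoding concerns trees. If the Tanner graph has no cycle and the maximum-likelihood (ML) codeword is unique, then the min-sum algorithm finds it, regardless of how the messages are initialized and in which order they are updated \cite{KFL,W}. For graphs with cycles one often studies linear programming (LP) decoding instead \cite{FWK}, whose failures are described by graph cover pseudocodewords \cite{KLVW,VK}.

For LP decoding, much is known about which representations are as good as a tree. The codes that admit an exact LP decoder are characterized by three excluded minors \cite{BG,Ka}. Kositwattanarerk \cite{Ko} asked which \textit{matrices} are geometrically perfect, meaning that all their pseudocodewords are sums of codewords, and treated the codes that have a cycle-free Tanner graph. In that setting any number of redundant rows may be added to a cycle-free matrix, and the cycles they create do no harm. These results do not answer the same question for min-sum decoding, which is governed by computation trees rather than finite covers \cite{KS,W}.

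Several sufficient conditions are known for min-sum decoding itself. They cover graphs with a single cycle \cite{AHM,We}, cycle codes \cite{Horn,W}, and, outside coding theory, matching problems with a tight LP relaxation \cite{BBCZ,BSS,SMW}. Park and Shin \cite{PS} give a general criterion of this kind for models in which each variable lies in at most two constraints. We are not aware of a converse for parity-check matrices.

This paper provides the converse. We consider binary matrices whose rows have weight at least two, and we count a bit whose belief is zero as undecoded. Call a bit node \textit{branching} if it has degree at least three in the 2-core of the Tanner graph. Theorem \ref{th:lp} shows that min-sum decoding succeeds under every fair schedule whenever LP decoding does if and only if there is no branching bit. The same condition characterizes concavity of the Bethe entropy, the function that underlies the sum-product algorithm. Theorem \ref{th:main} shows that min-sum decoding is ML under every fair schedule if and only if the matrix is geometrically perfect and has no branching bit, and it lists these matrices. Apart from trees, they come from the multigraphs without two disjoint cycles, which were classified by Lov\'asz \cite{Lo}. One consequence is that two redundant rows in a connected Tanner graph always destroy the guarantee. Another is that the guarantee holds for some codes that have no cycle-free Tanner graph at all.

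In both theorems one may start from zero messages and allow every fair schedule, or fix the flooding schedule and allow all initial messages. We do not classify the case in which both are fixed. Example \ref{ex:flood} shows that it has additional solutions.

The convergence proof adapts Wiberg's computation tree argument. The main new step is Proposition \ref{prop:obs}, which reduces an arbitrary Tanner graph with a branching bit to one of two kinds of stopping sets, on which failing runs can be written down exactly. Section 2 fixes the terminology, Section 3 studies these obstructions, and Section 4 proves the two theorems. Section 5 contains examples.

\section{Preliminaries}

Throughout, $H\in\mathbb{F}_2^{r\times n}$ is a matrix in which \textit{every row has weight at least two}. Its rows may be dependent or repeated. We write $C(H)$ for its null space and $T(H)$ for its Tanner graph. Bit nodes are denoted by $i,j$ and check nodes by $a,b$. The set of neighbors of a node $v$ is $N(v)$, and $d_i=|N(i)|$.

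For $i\in N(a)$, let $\nn_{a,i}\in\mathbb{R}^n$ have entry $-1$ at $i$, entry $1$ on $N(a)\setminus\{i\}$, and $0$ elsewhere.

\begin{definition}
The fundamental polytope $P(H)$ consists of the vectors in $[0,1]^n$ whose restriction to each $N(a)$ is a convex combination of even-weight words. Its conic hull is the fundamental cone
\[K(H)=\{\omega\in\mathbb{R}^n\mid \omega\geq\zero\textrm{ and }\langle\nn_{a,i},\omega\rangle\geq0\textrm{ for all }a\textrm{ and }i\in N(a)\}.\]
\end{definition}

By \cite[Theorem 4.4]{KLVW}, the graph cover pseudocodewords of $H$ are the integer vectors in $K(H)$ that have an even sum on each $N(a)$. As in \cite{Ko}, $H$ is \textit{geometrically perfect} if each of them is a sum of codewords, computed over $\mathbb{R}$.

Let $\gamma\in\mathbb{R}^n$ be a vector of log-likelihood ratios. We call $\mathbf{c}\in C(H)$ the \textit{ML codeword} of $\gamma$ if it is the unique minimizer of $\langle\gamma,\cdot\rangle$ on $C(H)$. We call it the \textit{LP codeword} of $\gamma$ if it is the unique minimizer on $P(H)$. An LP codeword is also an ML codeword. Moreover, $\zero$ is the LP codeword exactly when $\langle\gamma,\omega\rangle>0$ for all nonzero $\omega\in K(H)$.

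\begin{definition}
A state of the min-sum decoder consists of a real message $\nu_{a\to i}$ for each edge of $T(H)$. It determines the beliefs and the bit-to-check messages
\[\beta_i=\gamma_i+\sum_{a\in N(i)}\nu_{a\to i},\qquad \mu_{i\to a}=\beta_i-\nu_{a\to i}.\]
To update $\nu_{a\to i}$ is to replace it by
\begin{equation}\label{eq:update}
\prod_{j\in N(a)\setminus\{i\}}\mathrm{sgn}(\mu_{j\to a})\cdot\min_{j\in N(a)\setminus\{i\}}|\mu_{j\to a}|.
\end{equation}
A schedule specifies, for each step, a set of messages to be updated simultaneously. It is fair if every message is updated infinitely often. The flooding schedule updates all messages at every step. A run is the sequence of states produced by a fair schedule from some initial state. It decodes to $\mathbf{c}$ if $(-1)^{c_i}\beta_i>0$ for all $i$ at all sufficiently late steps.
\end{definition}

For $\mathbf{c}\in C(H)$, the update rule commutes with changing the signs of $\gamma_i$ and $\nu_{a\to i}$ at all $i$ with $c_i=1$. The corresponding reflection $x_i\mapsto1-x_i$ preserves $P(H)$ and $C(H)$. We may therefore always take the ML or LP codeword to be $\zero$.

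Suppose that $F$ is a set of checks whose incident edges form a forest, and freeze the messages of all other checks. The dependencies among the messages of $F$ are then acyclic. Hence their update equations have exactly one solution, which is reached by updating them finitely many times. We call this \textit{settling} $F$.

\begin{definition}
The core of $T(H)$ is its largest subgraph of minimum degree at least two. A bit node is branching if it has degree at least three in the core. A directed edge $u\to v$ is live if it starts an infinite non-backtracking walk, and dead otherwise.
\end{definition}

If $u\to v$ is dead, then $uv$ is a bridge and the part of the graph beyond it is a tree. An edge lies in the core exactly when it is live in both directions. Consequently, a bit is branching exactly when at least three live edges leave it.

A set $S$ of bits is a \textit{stopping set} if no check has exactly one neighbor in $S$. We write $H_S$ for the submatrix formed by the columns in $S$ and the rows that meet $S$. Its rows again have weight at least two, and its stopping sets are those of $H$ that lie in $S$.

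We use two results on multigraphs, in which two parallel edges count as a cycle. The second is needed only to make our list explicit.

\begin{theorem}\cite{AGZ}\label{th:agz}
Let $G$ have no Petersen minor, and give its edges nonnegative integer weights. Suppose that every edge cut has even weight and that no edge carries more than half the weight of a cut containing it. Then the weight vector is a sum of incidence vectors of cycles.
\end{theorem}

\begin{theorem}\cite{Lo}\label{th:lovasz}
A multigraph of minimum degree at least three has no two vertex-disjoint cycles if and only if it is one of the following: a multigraph in which some vertex meets every cycle; $K_5$; a wheel, possibly with parallel spokes; or $K_{3,m}$, possibly with extra edges inside the part of size three.
\end{theorem}

\section{Obstructions to Min-Sum Decoding}

Regard the checks of degree two as the edges of a multigraph on the bits, and call its components the \textit{classes} of $H$. Every vector in $K(H)$ is constant on each class. A check is \textit{big} if it has degree at least three. A class $\Pi$ is \textit{open} if some big check has at most one neighbor outside $\Pi$, and \textit{closed} otherwise. The complement of a closed class is a stopping set. A single check cannot witness the openness of two different classes.

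\begin{definition}
The matrix $H$ is saturated if all its classes are open. It is a $(\rho,\ell)$-flower if its classes are $\Pi_0,\ldots,\Pi_\ell$ and its big checks are $a_1,\ldots,a_\ell$, where
\begin{enumerate}[label=\textit{\roman*)}]
\item the degree-two checks in $\Pi_0$ form a spanning tree together with $\rho$ extra edges,
\item for $k\geq1$, the degree-two checks in $\Pi_k$ form a tree, and
\item for $k\geq1$, $N(a_k)=\{i_k,j_k,j'_k\}$ with $i_k\in\Pi_0$ and $j_k,j'_k\in\Pi_k$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:obs}
If $T(H)$ has a branching bit, then there is a nonempty stopping set $S$ such that $H_S$ is saturated or is a $(\rho,\ell)$-flower with $2\rho+\ell\geq3$.
\end{proposition}

\begin{proof}
The set of all bits is a stopping set. Choose a minimal stopping set $S$ for which $T(H_S)$ has a branching bit, and replace $H$ by $H_S$. We begin with two observations.

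\textit{(A) Every edge leaving a big check is live.} Suppose that $b$ is big and $b\to j$ is dead. Delete the bits of the tree beyond this edge. The check $b$ keeps at least two neighbors, so the remaining bits form a stopping set. The core is unchanged, contrary to minimality.

\textit{(B) No proper stopping set contains a branching bit of $T(H)$.} Suppose that a proper stopping set $S'$ contains such a bit $z$. By minimality, $z$ is not branching in $T(H_{S'})$. Hence some edge $z\to a$ is live in $T(H)$ and dead in $T(H_{S'})$. Consider the tree beyond it in $T(H_{S'})$. Its bits have the same neighbors in both graphs, so one of its checks has a neighbor outside $S'$. Let $b$ be such a check farthest from $z$. Since $b$ has at least two neighbors in $S'$, it is big in $H$ and has a child $j$ in the tree. By the choice of $b$, the edge $b\to j$ is dead in $T(H)$ as well. This contradicts (A).

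By (B), every closed class contains every branching bit. If $H$ is not saturated, there is therefore exactly one closed class $\Pi_0$, and no other class contains a branching bit.

Let $\Pi\neq\Pi_0$ be a class, and let $a$ be a big check with at most one neighbor outside $\Pi$. Choose two neighbors $j,j'\in\Pi$ of $a$ and a spanning tree of $\Pi$. The tree path from $j$ to $j'$ forms a cycle $Q$ with $a$.

We claim that every edge of $T(H)$ at a bit of $\Pi$ belongs to the spanning tree or to $Q$. Suppose that $ib$, with $i\in\Pi$, does not. Then $i\to b$ is live: this follows from (A) if $b$ is big, and otherwise $b$ closes a cycle with the spanning tree. Let $z$ be the bit of $Q$ nearest to $i$ in the spanning tree. Two live edges leave $z$ along $Q$. A third starts the walk that follows the tree from $z$ to $i$ and continues to $b$. Thus $z$ is branching, a contradiction.

It follows that $\Pi$ is a tree, that $a$ is the only big check meeting $\Pi$, and that $a$ has exactly one neighbor besides $j$ and $j'$. The same holds for every open class, so this third neighbor lies in $\Pi_0$. Any further big check would lie entirely within $\Pi_0$, which is impossible because $\Pi_0$ is closed. Hence $H$ is a $(\rho,\ell)$-flower.

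If $2\rho+\ell\leq2$, the core is empty, is a cycle, or consists of two cycles joined by a path between two checks. None of these has a branching bit, so $2\rho+\ell\geq3$.
\end{proof}

A bounded run on a stopping set can be reproduced on the whole graph by making the other bits reliable enough.

\begin{lemma}\label{lem:lift}
Let $S$ be a nonempty stopping set and let $L>0$. There is an integer $M$ such that the following hold whenever $|\gamma_i|\leq L$ on $S$ and $\gamma_j\geq M$ outside $S$.
\begin{enumerate}[label=\textit{\roman*)}]
\item If $\zero$ is the ML (respectively LP) codeword of $\gamma|_S$ for $H_S$, then it is the ML (respectively LP) codeword of $\gamma$ for $H$.
\item Take a run on $H_S$ in which all $|\mu_{i\to a}|$ are at most $L$. Extend its initial state and schedule to $H$ by starting the other messages at zero and updating them at every step. Then the messages into $S$ are the same in both runs.
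\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many codewords, and $K(H)$ has finitely many extreme rays. Those supported in $S$ belong to $C(H_S)$ and $K(H_S)$, respectively. All others have positive cost once $M$ is large. This proves \textit{i)}.

For \textit{ii)}, take also $M\geq(1+\max_jd_j)L$. We show by induction that the runs agree on $S$ and that $\nu_{a\to j}\geq-L$ for $j\notin S$. The latter inequality gives $\mu_{j\to a}\geq L$ for $j\notin S$.

A check that misses $S$ therefore sends positive messages when updated. A check that meets $S$ has at least two neighbors there. Each of its updated messages thus involves an input from $S$ and has absolute value at most $L$. The inputs from outside $S$ affect neither the sign nor the minimum in \eqref{eq:update}, which completes the induction.
\end{proof}

We now construct failing runs on the two obstructions.

\begin{lemma}\label{lem:sat}
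Let $H$ be saturated.
\begin{enumerate}[label=\textit{\roman*)}]
\item There are an integer vector $\gamma$ with LP codeword $\zero$ and a run from zero messages that reaches a fixed point with all beliefs zero.
\item There is a nonempty bounded open set of vectors $\gamma$ with LP codeword $\zero$, each of which has a fixed point with all beliefs zero. These fixed points are uniformly bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose for each check $a$ a neighbor $i(a)$ and a weight $\theta_a\geq0$, and put
\begin{equation}\label{eq:zero}
\gamma=\sum_a\theta_a\nn_{a,i(a)},\qquad\nu_{a\to j}=-\theta_a(\nn_{a,i(a)})_j.
\end{equation}
All beliefs are zero. The check $a$ receives $-\theta_a$ from $i(a)$ and $\theta_a$ from its other neighbors, so \eqref{eq:update} shows that this state is a fixed point. For $\omega\in K(H)$ we have $\langle\gamma,\omega\rangle\geq0$, with equality only if $\omega$ is orthogonal to every $\nn_{a,i(a)}$ with $\theta_a>0$.

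For each class $\Pi$, fix a big check $a_\Pi$ and a bit $i_\Pi\in N(a_\Pi)$ such that the other $k_\Pi\geq2$ neighbors of $a_\Pi$ lie in $\Pi$. Let $\sigma(\Pi)$ be the class of $i_\Pi$, which may be $\Pi$ itself. If $\omega$ is constant on classes, we write $\omega_\Pi$ for its value on $\Pi$.

\textit{i)} Select one class on each cycle of the map $\sigma$, counting fixed points as cycles. For a selected class $\Pi$, let $i(a_\Pi)$ be any neighbor of $a_\Pi$ other than $i_\Pi$. For a class $\Pi$ on no cycle of $\sigma$, let $i(a_\Pi)=i_\Pi$. Let $F$ consist of the checks $a_\Pi$ of these two kinds. Take $\theta_a=1$ on $F$ and $\theta_a=0$ elsewhere.

Suppose that $\omega\in K(H)$ has cost zero. For a selected class we obtain $(k_\Pi-2)\omega_\Pi+\omega_{\sigma(\Pi)}=0$, so $\omega_{\sigma(\Pi)}=0$. The inequalities $\omega_{\sigma(\Pi)}\leq k_\Pi\omega_\Pi$, valid for all classes, then make $\omega$ vanish on every cycle of $\sigma$. The remaining classes satisfy $k_\Pi\omega_\Pi=\omega_{\sigma(\Pi)}$, so $\omega=\zero$. Thus $\zero$ is the LP codeword.

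Next we show that the edges at $F$ form a forest. Suppose that they contain a cycle with $m\geq2$ bits and $m$ checks. Call the edges $a_\Pi i_\Pi$ special. Among the edges at $F$, a bit has at most one that is not special, since such an edge leads to the check of its own class. Each check has only one special edge. By counting, every bit and every check of the cycle is incident with exactly one special edge of the cycle. The $m$ checks then belong to the classes of a cycle of $\sigma$. This is impossible, as $F$ contains only one check from each such cycle.

Starting from zero messages, settle $F$. By uniqueness, the resulting state is \eqref{eq:zero}. Continue with flooding.

\textit{ii)} Take all the checks $a_\Pi$, with $i(a_\Pi)=i_\Pi$. Add the checks of a spanning tree in every class, with $i(a)$ arbitrary. This gives $n$ vectors $\nn_{a,i(a)}$. A vector orthogonal to all of them is constant on classes and satisfies $k_\Pi\omega_\Pi=\omega_{\sigma(\Pi)}$ for every $\Pi$. Looking at a class that maximizes $|\omega_\Pi|$ shows that it is zero. The $n$ vectors therefore form a basis. In \eqref{eq:zero}, let their weights range over $(1,2)$ and set all other weights to zero.
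\end{proof}

\begin{lemma}\label{lem:flower}
Let $H$ be a $(\rho,\ell)$-flower with $2\rho+\ell\geq3$.
\begin{enumerate}[label=\textit{\roman*)}]
\item There are an integer vector $\gamma$ with LP codeword $\zero$ and a bounded run from zero messages in which the beliefs on $\Pi_0$ eventually stay at $-1$.
\item There is a nonempty bounded open set of vectors $\gamma$ with LP codeword $\zero$, each of which has a flooding run whose beliefs on $\Pi_0$ are always negative. These runs are uniformly bounded.
\end{enumerate}
For a $(0,\ell)$-flower with $\ell\geq1$, both statements hold with ML in place of LP.
\end{lemma}

\begin{proof}
Let $g_k$ be the sum of $\gamma$ over $\Pi_k$. The cone $K(H)$ is generated by the indicators of $\Pi_1,\ldots,\Pi_\ell$ and the vector equal to $2$ on $\Pi_0$ and to $1$ elsewhere. Hence $\zero$ is the LP codeword exactly when
\begin{equation}\label{eq:lp}
g_1,\ldots,g_\ell>0\quad\textrm{and}\quad 2g_0+g_1+\cdots+g_\ell>0.
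\end{equation}
If $\ell\geq1$, every codeword vanishes on $\Pi_0$, so $\zero$ is the ML codeword as soon as $g_1,\ldots,g_\ell>0$.

The update equations of a check $a$ with $N(a)=\{i,j\}$ hold exactly when
\begin{equation}\label{eq:two}
\beta_i=\beta_j=\nu_{a\to i}+\nu_{a\to j}.
\end{equation}
After a spanning tree of $\Pi_k$ is settled, all beliefs on $\Pi_k$ are therefore equal. Summing them shows that their common value is $g_k$ plus the sum of the messages that $\Pi_k$ receives from checks outside the tree.

\textit{i)} Choose $i^*\in\Pi_0$. Let $\gamma$ be $|\Pi_0|+\rho-2$ at $i^*$, $-1$ on the rest of $\Pi_0$, $1$ at each $j_k$, and $0$ elsewhere. Then $g_0=\rho-1$ and $g_k=1$ for $k\geq1$. Thus \eqref{eq:lp} holds if $2\rho+\ell\geq3$, and $\zero$ is the ML codeword if $\ell\geq1$.

In the first step, update one message of each of the $\rho$ extra checks in $\Pi_0$, choosing one whose input comes from a bit other than $i^*$. These messages become $-1$. Then settle the spanning trees of all classes.

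The beliefs on $\Pi_0$ are now $g_0-\rho=-1$. Hence \eqref{eq:two} holds at all degree-two checks in $\Pi_0$, including the extra ones. Each $a_k$ receives $-1,1,1$ from $i_k,j_k,j'_k$. Now repeat the following two phases forever, for all $k$ at once.
\begin{itemize}
\item Update the messages from $a_k$ to $j_k$ and $j'_k$, which become $-1$, and settle $\Pi_k$. The beliefs on $\Pi_k$ become $-1$, so $a_k$ receives $-1,0,0$.
\item Update all three messages of $a_k$, which become $0$, and settle $\Pi_k$. Also update the degree-two checks in $\Pi_0$, which changes nothing. This restores the state before the first phase.
\end{itemize}
The schedule is fair and the run is eventually periodic. Each $\nu_{a_k\to i_k}$ is zero throughout, so the beliefs on $\Pi_0$ stay at $-1$.

\textit{ii)} Suppose that $g_1,\ldots,g_\ell>0$ and that $B<0$ and $\eta_1,\ldots,\eta_\ell$ satisfy
\begin{equation}\label{eq:orbit}
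(1-\rho)B=g_0+\sum_{k=1}^{\ell}\eta_k,\qquad B\leq2\eta_k-g_k\leq0\quad(1\leq k\leq\ell).
\end{equation}
Put $\eta'_k=g_k-\eta_k$, so that $\eta'_k\geq|\eta_k|$. Initially let $\nu_{a_k\to i_k}=\eta_k$, give each extra check in $\Pi_0$ the messages $B$ and $0$, and give the spanning tree of $\Pi_0$ its settled messages.

The beliefs on $\Pi_0$ then equal $B$, equation \eqref{eq:two} holds throughout $\Pi_0$, and $\mu_{i_k\to a_k}=B-\eta_k\leq-\eta'_k$. Suppose that the inputs of $a_k$ from $j_k$ and $j'_k$ are $\eta_k$ and $\eta'_k$ in some order. Then $a_k$ again sends $\eta_k$ to $i_k$, and it sends to each of $j_k,j'_k$ the negative of the input from the other. So it suffices to keep these two inputs equal to $\eta_k$ and $\eta'_k$, in some order, at all times.

Let the cycle through $a_k$ have $s$ checks. Give the messages directed toward this cycle from the rest of $\Pi_k$ their settled values, which never change. Let $u_t$ and $v_t$ be the inputs of $a_k$ from $j_k$ and $j'_k$ at time $t$. A message that travels once around the cycle is negated at $a_k$ and then collects $g_k$. Hence, as long as the required condition has held,
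\[u_{t+s}=g_k-u_t,\qquad v_{t+s}=g_k-v_t.\]
The $2s$ initial messages on the cycle can be chosen to prescribe $u_t$ and $v_t$ for $0\leq t<s$. Take $u_t=\eta_k$ and $v_t=\eta'_k$ there. By induction, the condition holds forever. The remaining messages point away from the cycles along trees, and we start them at zero. The run is bounded in terms of $\gamma$, $B$ and the $\eta_k$.

It remains to solve \eqref{eq:orbit}. If $2\rho+\ell\geq3$, take any $\gamma$ satisfying \eqref{eq:lp} and put
\[B=-\frac{2g_0+g_1+\cdots+g_\ell}{2\rho+\ell-2},\qquad\eta_k=\frac{g_k+B}{2}.\]
If $\rho=0$ and $\ell\geq1$, take any $\gamma$ with $0<g_k<-g_0$ for all $k\geq1$, and put $B=g_0$ and $\eta_k=0$. In each case $\gamma$ ranges over a nonempty open set, and we restrict it to a ball.
\end{proof}

\section{Optimal Representations for Min-Sum Decoding}

We first prove convergence in the absence of branching bits. The proof follows the deviation argument used for cycle codes in \cite{W} and for matchings in \cite{BBCZ}.

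\begin{proposition}\label{prop:conv}
If $T(H)$ has no branching bit and $\gamma$ has an LP codeword, then every run decodes to it.
\end{proposition}

\begin{proof}
Assume that the LP codeword is $\zero$. For some $\varepsilon>0$, the vector $\gamma-\varepsilon\mathbf{1}$ has nonnegative inner product with all of $K(H)$. By Farkas' lemma there are $\theta_{a,i}\geq0$ such that, coordinatewise,
\begin{equation}\label{eq:farkas}
\gamma\geq\varepsilon\mathbf{1}+\sum_{a,i}\theta_{a,i}\nn_{a,i}.
\end{equation}
Let $\Theta$ be the sum of the $\theta_{a,i}$.

If $i\to a$ is dead, then $\nu_{a\to i}$ eventually takes a constant value determined by the tree beyond that edge. Restart the clock when this has happened for all dead edges. Let $L$ bound the absolute values of the messages at that time.

We associate with each message $\nu_{a\to i}$ a finite tree hanging from a copy of $i$. If $i\to a$ is dead, it is the whole tree beyond that edge. If $i\to a$ is live, it is initially a \textit{stub}, that is, a half-edge labeled by the value of the message. At each update it is replaced by a copy of $a$, joined to copies of the bits $j\in N(a)\setminus\{i\}$. Each of these carries the current trees of the messages $\nu_{b\to j}$ with $b\neq a$.

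The \textit{computation tree} of $i$ joins the trees of all messages into $i$ at a common root. A \textit{configuration} assigns binary values to its bits so that all its checks are satisfied. A copy of $j$ with value $1$ costs $\gamma_j$ plus the labels of its stubs. Expression \eqref{eq:update} is the least sum of an odd subset of the inputs minus the least sum of an even subset. By induction, $\beta_i$ is therefore the least cost of a configuration with root value $1$ minus the least cost of one with root value $0$. By fairness, the distance from the root to the nearest stub tends to infinity.

Take a cheapest configuration with root value $1$. Within its support, grow a subtree $\tau$ from the root, taking all child checks of each chosen bit and one child of value $1$ of each chosen check. Changing the bits of $\tau$ to $0$ gives a configuration with root value $0$. Hence $\beta_i$ is at least the cost of $\tau$.

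The number $u$ of stubs at bits of $\tau$ is at most two. Otherwise the paths joining three stubs would meet at a node from which they leave along three different edges. The checks of $\tau$ have degree two in $\tau$, so this node is a bit. Each of the three edges starts a non-backtracking walk that continues through a live edge. The node would thus be a copy of a branching bit.

Let $\omega_j$ count the copies of $j$ in $\tau$. For each check $a$, all but at most $u$ of the copies of bits of $N(a)$ are paired by copies of $a$, and each pair consists of copies of two different bits. Hence $\langle\nn_{a,j},\omega\rangle\geq-u$ for all $j\in N(a)$. By \eqref{eq:farkas},
\[\beta_i\geq\varepsilon\sum_j\omega_j-u(\Theta+L).\]
This is positive if $u=0$. If $u\geq1$, then $\tau$ reaches a stub, so $\sum_j\omega_j>2(\Theta+L)/\varepsilon$ at all sufficiently late steps. In both cases $\beta_i>0$.
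\end{proof}

Our first theorem also involves the Bethe entropy. Let $h$ be the binary entropy function, with natural logarithms. For $\mathbf{x}\in P(H)$, let $\mathcal{H}_a(\mathbf{x})$ be the largest entropy of a distribution on the even-weight words on $N(a)$ with marginals $x_i$. The \textit{Bethe entropy}, as a function of the bit marginals, is
\[\mathcal{H}_B(\mathbf{x})=\sum_a\mathcal{H}_a(\mathbf{x})-\sum_i(d_i-1)h(x_i).\]
See \cite{V,YFW} for its relation to sum-product decoding and graph covers. Its failure to be concave near $\zero$ for regular LDPC codes is discussed in \cite{V}. The way we split it below follows Vontobel's treatment of the permanent \cite{Vp}.

\begin{theorem}\label{th:lp}
For a binary matrix $H$ with rows of weight at least two, the following are equivalent.
\begin{enumerate}[label=\textit{\roman*)}]
\item $T(H)$ has no branching bit.
\item Whenever $\gamma$ has an LP codeword, min-sum decodes to it under every fair schedule and from every initial state.
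\item Whenever an integer vector $\gamma$ has an LP codeword, min-sum decodes to it from zero messages under every fair schedule.
\item For almost every $\gamma$ that has an LP codeword, min-sum with the flooding schedule decodes to it from every initial state.
\item $\mathcal{H}_B$ is concave on $P(H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:conv} shows that \textit{i)} implies \textit{ii)}, which implies \textit{iii)} and \textit{iv)}. If \textit{i)} fails, take $S$ from Proposition \ref{prop:obs}. Lemma \ref{lem:sat} or \ref{lem:flower} gives bounded failing runs on $H_S$, and Lemma \ref{lem:lift} extends them to $H$. Setting $\gamma_j=M$ outside $S$ contradicts \textit{iii)}. Letting these coordinates range over $(M,M+1)$ contradicts \textit{iv)}.

Next assume \textit{v)}, and let $\omega\in K(H)$. A distribution on the even-weight words on $N(a)$ with marginals $\varepsilon\omega_i$ gives the nonzero words total probability at most $\frac{\varepsilon}{2}\sum_{i\in N(a)}\omega_i$. Therefore, as $\varepsilon\to0$,
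\[\mathcal{H}_B(\varepsilon\omega)\leq-\frac12\,\varepsilon\log\frac1\varepsilon\sum_i(d_i-2)\omega_i+O(\varepsilon).\]
Concavity and $\mathcal{H}_B(\zero)=0$ keep $\mathcal{H}_B(\varepsilon\omega)/\varepsilon$ bounded below. Hence $\sum_i(d_i-2)\omega_i\leq0$ on $K(H)$.

Suppose that \textit{i)} fails, and take $S$ as before. Its bits have the same degrees in $H_S$ as in $H$. If $H_S$ is saturated with $m$ classes, it has at least $|S|-m$ checks of degree two and at least $m$ big checks. The indicator of $S$ lies in $K(H)$ and gives $\sum_{i\in S}(d_i-2)\geq m>0$. If $H_S$ is a flower, take $\omega$ equal to $2$ on $\Pi_0$, $1$ on the rest of $S$, and $0$ elsewhere. The sum is then $2(2\rho+\ell-2)>0$. Both cases are contradictions, so \textit{v)} implies \textit{i)}.

Finally assume \textit{i)}. Root each tree component at a bit, and root every other component at its core. Each check $a$ outside the core then has a parent bit $i(a)$. Since each core bit has exactly two core neighbors,
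\[\mathcal{H}_B=\sum_{a\textrm{ in core}}\Big(\mathcal{H}_a-\frac12\sum_{\substack{i\in N(a)\\ i\textrm{ in core}}}h(x_i)\Big)+\sum_{a\textrm{ not in core}}\big(\mathcal{H}_a-h(x_{i(a)})\big)+\sum_{\substack{i\textrm{ root of a}\\ \textrm{tree component}}}h(x_i).\]
The terms of the last sum are concave. So are those of the middle sum, because conditional entropy is concave in the joint distribution. It suffices to show that $\mathcal{H}_a-\frac12\sum_{i\in N(a)}h(x_i)$ is concave on the convex hull of the even-weight words.

This function vanishes if $a$ has degree two. Otherwise the convex hull is full-dimensional, and by continuity we need only consider its interior. There the maximizing distribution is that of independent bits $X_j$ conditioned on even parity. Let $\Sigma$ be its covariance matrix and $D$ the diagonal part of $\Sigma$. The Hessian of our function is $-\Sigma^{-1}+\frac12D^{-1}$, so we must show that the eigenvalues of $D^{-1}\Sigma$ are at most $2$.

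Its diagonal entries are $1$. For $j\neq i$, its $(i,j)$ entry is
\[\Pr(X_j=1\mid X_i=1)-\Pr(X_j=1\mid X_i=0).\]
Let $t_j$ be the mean of $(-1)^{X_j}$ before conditioning. By continuity we may assume that $|t_j|=e^{-y_j}$ with $0<y_j<\infty$. With $t=\prod_{k\neq i}t_k$, the absolute value of this entry is
\[\frac12\left|\frac{t_j+t/t_j}{1+t}-\frac{t_j-t/t_j}{1-t}\right|=\frac{\sinh y_j}{\sinh\sum_{k\neq i}y_k}.\]
As $\sinh$ is superadditive on $[0,\infty)$, these values sum to at most $1$ over $j\neq i$. Every row of $D^{-1}\Sigma$ thus has absolute sum at most $2$, which proves \textit{v)}.
\end{proof}

We can now describe the Tanner graphs that keep the full guarantee enjoyed by trees.

\begin{definition}
Let $G$ be a connected loopless multigraph of minimum degree at least two with no two vertex-disjoint cycles. Form its incidence graph, with the vertices as checks and the edges as bits. A Tanner graph obtained from it by attaching any number of trees at bit nodes is of Lov\'asz type.
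\end{definition}

Such a multigraph $G$ is a cycle or a subdivision of one of the multigraphs in Theorem \ref{th:lovasz}.

\begin{theorem}\label{th:main}
For a binary matrix $H$ with rows of weight at least two, the following are equivalent.
\begin{enumerate}[label=\textit{\roman*)}]
\item Every component of $T(H)$ is a tree or is of Lov\'asz type.
\item $H$ is geometrically perfect and $T(H)$ has no branching bit.
\item Whenever $\gamma$ has an ML codeword, min-sum decodes to it under every fair schedule and from every initial state.
\item Whenever an integer vector $\gamma$ has an ML codeword, min-sum decodes to it from zero messages under every fair schedule.
\item For almost every $\gamma$, min-sum with the flooding schedule decodes to the ML codeword from every initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \textit{i)}. There is clearly no branching bit. To show that a pseudocodeword $\mathbf{p}$ is a sum of codewords, we may assume that $T(H)$ is connected.

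Suppose first that $T(H)$ is the incidence graph of $G$. Every cut of $G$ has even weight under $\mathbf{p}$, since every vertex does. Let $e$ be an edge of a minimal cut. Both sides of this cut are connected, and one of them induces a tree because $G$ has no two disjoint cycles. Root this tree at the end of $e$. Add the inequalities $\langle\nn_{a,i},\mathbf{p}\rangle\geq0$ over its vertices $a$, taking $i=e$ at the root and taking $i$ to be the edge to the parent elsewhere. The tree edges cancel, so $p_e$ is at most the weight of the rest of the cut. Every cut is a disjoint union of minimal cuts, so the same holds for all cuts. The Petersen graph has two disjoint cycles and is therefore not a minor of $G$. By Theorem \ref{th:agz}, $\mathbf{p}$ is a sum of codewords.

In general, $T(H)$ is built from such an incidence graph, or from a single bit, by repeatedly adding a check $a$ that has one old neighbor $i$ and otherwise new neighbors. The restriction of $\mathbf{p}$ to $N(a)$ is a sum of words of weight two, as one sees by repeatedly subtracting $1$ from its two largest entries. Exactly $p_i$ of these words contain $i$, and so do exactly $p_i$ of the codewords already found. Join these in pairs and extend all the others by zeros. This proves \textit{ii)}.

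If \textit{ii)} holds, the codewords generate the rational cone $K(H)$. Every ML codeword is then an LP codeword, and Proposition \ref{prop:conv} gives \textit{iii)}. Clearly \textit{iii)} implies \textit{iv)} and \textit{v)}.

Assume \textit{iv)} or \textit{v)}. Since an LP codeword is an ML codeword, Theorem \ref{th:lp} shows that there is no branching bit. Consider a component that is not a tree. Its core is the incidence graph of a connected loopless multigraph $G$ of minimum degree at least two. If the component is not of Lov\'asz type, one of the following occurs.
\begin{itemize}
\item $G$ has two disjoint cycles. Let $S$ consist of their edges and the edges of a shortest path between them.
\item A core check $a$ has a neighbor $j$ outside the core. Let $S$ consist of $j$, the edges of a cycle of $G$, and the edges of a shortest path, possibly empty, from $a$ to that cycle.
\end{itemize}
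In either case, extend $S$ outward along the attached trees: whenever a check outside the core has its parent bit in $S$, add one of its children. The result is a stopping set, and $H_S$ is a $(0,2)$-flower or a $(0,1)$-flower, respectively. Lemmas \ref{lem:flower} and \ref{lem:lift} now contradict both \textit{iv)} and \textit{v)}. Hence \textit{i)} holds.
\end{proof}

The failure of \textit{iv)} is visible in the error probability. Any given integer vector $\gamma$ occurs with positive probability on a symmetric channel with outputs $y\in\{-M,\ldots,M\}$ and log-likelihood ratio $y$, for $M$ large. So if \textit{i)} fails, there are a channel and a fair schedule for which min-sum decoding from zero messages has strictly larger block error probability than ML decoding, with equally likely codewords.

\begin{corollary}\label{cor:red}
If $T(H)$ is connected and $H$ has at least $\mathrm{rank}(H)+2$ rows, then all conditions of Theorems \ref{th:lp} and \ref{th:main} fail.
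\end{corollary}

\begin{proof}
Suppose that there is no branching bit, and let $Z$ be a nonempty set of rows with sum zero. These checks and their neighbors form a subgraph of minimum degree at least two, which lies in the core. Each core bit has two core neighbors, and $Z$ contains both or neither. The core is connected, so $Z$ consists of all core checks. The rows thus satisfy at most one nontrivial linear relation, a contradiction.
\end{proof}

\section{Examples}

The first example compares our criterion with that of \cite{Ko}. The second gives optimal min-sum decoders for codes that are not cycle-free. The third shows what happens when both the schedule and the initial state are fixed.

\begin{example}
Wiberg's code of length 7, also considered in \cite{Ko}, has a cycle-free representation whose rows $R_1,R_2,R_3$ have supports $\{1,2,3\}$, $\{1,4,5\}$ and $\{1,6,7\}$. It remains geometrically perfect when redundant rows are added.

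Adding $R_1+R_2$ gives a graph of Lov\'asz type, where $G$ is a triangle with two doubled sides and $R_3$ is attached at bit $1$. Min-sum decoding remains optimal. Now add $R_1+R_3$ as well. The stopping set $\{1,2,4,6\}$ is a $(2,0)$-flower. For large $M$, the vector
\[\gamma=(4,-1,M,-1,M,-1,M)\]
has ML codeword $\zero$, but the run constructed in Lemmas \ref{lem:flower} and \ref{lem:lift} decodes to $(1,1,0,1,0,1,0)$. A single redundant row can also be harmful: adding only $R_1+R_2+R_3$ makes bit $1$ branching.
\end{example}

\begin{example}
The incidence matrix of $K_{3,m}$ represents the code of $3\times m$ arrays with even row and column sums. For $m\geq4$ it has parameters $[3m,2m-2,4]$ and rate at least $1/2$. A code of such a rate with a cycle-free Tanner graph has minimum distance at most two \cite{ETV}, so this code has no such graph. Nevertheless, $K_{3,m}$ has no two disjoint cycles, and min-sum decoding is optimal by Theorem \ref{th:main}. For $4\times4$ arrays the graph is $K_{4,4}$. The conditions of Theorem \ref{th:lp} then hold, and those of Theorem \ref{th:main} fail.
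\end{example}

\begin{example}\label{ex:flood}
Consider flooding from zero messages. Redundant rows can be harmful here too. Let $H$ consist of three copies of $(1\ 1)$ and let $\gamma=(-2,3)$, so that the ML codeword is $\zero$. The message $u_t$ sent by bit $1$ satisfies $u_0=-2$ and $u_{t+2}=4+4u_t$. The belief of bit $2$ at step $t+1$ is $3+3u_t$, which is negative for every even $t$.

On the other hand, let $H$ consist of all six rows of length four and weight two. Every bit is branching. The belief $\beta_i$ at step $t$ is the sum of $\gamma$ over the endpoints of the non-backtracking walks in $K_4$ that start at $i$ and have length at most $t$. With $A$ the adjacency matrix of $K_4$, the contributions $w_s$ of walks of length $s$ satisfy $w_{s+1}=Aw_s-2w_{s-1}$ for $s\geq2$. Since $A$ has eigenvalues $3$ and $-1$,
\[\beta_i=(3\cdot2^t-2)\,\frac{\gamma_1+\gamma_2+\gamma_3+\gamma_4}{4}+O(2^{t/2}).\]
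This particular run always decodes to the ML codeword when there is one. Thus Theorems \ref{th:lp} and \ref{th:main} would be false if both the schedule and the initial state were fixed.
\end{example}

\end{document}
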